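# Effective Dimension Determines the Oracle Complexity of Minimal Norm Problems up to a Doubly Logarithmic Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex quadratic function over a simplex, where the Hessian is the Gram matrix of vectors from a compact convex set $K$ of diameter $D$. The classical solvers repeatedly scan the gradient for its smallest entry. We show that the number of scans needed for precision $\varepsilon\le D^2$ is governed by $\Gamma(\varepsilon)=\int_\varepsilon^\infty d(\lambda)\,\mathrm d\lambda/\lambda$, where $d(\lambda)$ is the effective dimension of $K$. One deterministic solver, which does not know $K$, needs $O(1+\Gamma(\varepsilon))$ scans and keeps $O(1+d(\varepsilon))$ non-zero variables. For every $K$, this number of scans is optimal in the worst case up to a factor $O(\ln(2+\ln(D^2/\varepsilon)))$, among all randomized solvers which learn the task by scans and use only the variables so found. For every Hessian, the number of non-zero variables is optimal up to a constant factor for the worst linear term.

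## 1 Introduction

Quadratic programming (QP) over a simplex underlies the training of support vector machines, data description and sparse density estimation. Franc and Hlaváč [5] wrote these tasks as the generalized minimal norm problem (MNP) and the generalized nearest point problem (NPP). Their framework contains the algorithms of Gilbert [6], Kozinec [8], and Mitchell, Demyanov and Malozemov [11], as well as their own. All these solvers find a new variable by locating the smallest entry of the gradient. We call this operation a *scan*; it is also known as a call of the linear minimization oracle. Every new variable costs a column of the Hessian, and access to the Hessian is what [5] sets out to minimize. We ask how many scans and how many variables are really needed.

Two general answers are known. If the data have diameter $D$, Gilbert's algorithm reaches precision $\varepsilon$ in $O(D^2/\varepsilon)$ scans, and this is optimal for high-dimensional orthogonal data [3,7,14]. If the data have dimension $r$, cutting plane methods need $O(r\ln(rD^2/\varepsilon))$ scans [10,12,19]. There are also linear rates for the simple solvers [9], but their constants depend on the fine arrangement of the points. Kernel matrices fit neither answer well, since they usually have full rank and a decaying spectrum.

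We give an answer for every geometry of the data, in terms of the effective dimension $d(\lambda)$ of a convex set $K$ containing them and of its integral $\Gamma(\varepsilon)$.

1. A single solver certifies precision $\varepsilon$ after $O(1+\Gamma(\varepsilon))$ scans, with a working set of size $O(1+d(\varepsilon))$ (Theorem 1). The constants are absolute, and the number of variables does not enter.
2. For every $K$ and $\varepsilon\le D^2$, no solver based on scans improves on this number by more than a factor $O(\ln(2+\ln(D^2/\varepsilon)))$ in the worst case over tasks with data in $K$. This holds even if the solver is randomized and designed for $K$ (Theorem 2).
3. For every Hessian, some linear term forces all $\varepsilon$-optimal solutions to have more than $d(\varepsilon)/72$ non-zero entries, where $K$ is the convex hull of the data (Theorem 3).

Since $\Gamma(\varepsilon)\le r\ln(1+D^2/(r\varepsilon))$, the first result contains both classical bounds. It can be polynomially smaller than either. For a kernel on $[0,1]^q$ whose feature map is Hölder smooth of order $\nu$, it gives $O(\varepsilon^{-q/(2\nu+q)})$ scans for all samples, labels and linear terms.

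The solver builds on Vaidya's volumetric cutting plane method [19], which Ramaswamy and Mitchell [13] combined with path following. A volumetric barrier with a ridge term was used by Lee, Sidford and Wong [10]. The bounds in these works grow with the dimension of the space. Our contribution is an analysis in which that dimension never appears, together with the nearly matching lower bound.

Effective dimension and log-determinants of Gram matrices are familiar from statistical and online learning [2,18,20]. Compactness of the data is known to speed up unconstrained greedy approximation [15], and low-rank factorization of the Hessian [4] exploits spectral decay outside the scan model. Our lower bound combines restricted invertibility [16] with nested functions in the manner of Nemirovski and Yudin [12] and the string guessing argument of Braun, Guzmán and Pokutta [1]. Oracle lower bounds through shattered sets appear in [17].

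Section 2 defines the task and the effective dimension. Section 3 derives the solver, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Generalized Minimal Norm Problem and Effective Dimension

Let $\mathbf H\in\mathbb R^{m\times m}$ be symmetric positive semidefinite and let $c\in\mathbb R^m$. The generalized MNP is to minimize

$$Q(\alpha)=\tfrac12\langle\alpha,\mathbf H\alpha\rangle+\langle c,\alpha\rangle\quad\text{over}\quad\mathcal A=\Big\{\alpha\ge0:\sum_i\alpha_i=1\Big\}.\tag{1}$$

We denote a minimizer by $\alpha^*$ and the minimum by $Q^*$. A vector $\alpha\in\mathcal A$ is *$\varepsilon$-optimal* if $Q(\alpha)\le Q^*+\varepsilon$. Write $\mathbf H=\mathbf X^\top\mathbf X$, where $\mathbf X$ has columns $x_1,\dots,x_m$. Let $K$ be a compact convex subset of a Hilbert space, with diameter $D$. The task *lies in $K$* if all $x_i\in K$.

A *scan* at a vector $w$ returns the first index $u$ minimizing $\langle x_u,w\rangle+c_u$, together with $x_u$ and $c_u$. For $w=\mathbf X\alpha$ it finds the smallest entry of the gradient $\mathbf H\alpha+c$.

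A *scan solver* learns the task only through scans, at arbitrary vectors, and outputs an $\alpha\in\mathcal A$ supported on the returned indices. It may randomize, and its computation is unrestricted. The solvers of [5,6,8,11] are scan solvers when started from a vertex found by a scan. Let $N_K(\varepsilon)\ge1$ be the least $N$ for which some scan solver, using at most $N$ scans, is $\varepsilon$-optimal with probability at least $1/2$ on every task lying in $K$.

We define the *effective dimension* of $K$ and its integral by

$$d(\lambda)=\sup_{\mathbf C}\operatorname{tr}\mathbf C(\mathbf C+\lambda\mathbf I)^{-1},\qquad\Gamma(\varepsilon)=\int_\varepsilon^\infty d(\lambda)\frac{\mathrm d\lambda}{\lambda},\tag{2}$$

where $\mathbf C$ runs over the covariances of finitely supported distributions on $K$. The trace in (2) is monotone in $\mathbf C$. Hence, if $K$ is the convex hull of the $x_i$, the law of total variance shows that distributions $p$ on the $x_i$ suffice. Their covariance $\mathbf C_p$ has the same non-zero eigenvalues as $(\operatorname{diag}p-pp^\top)\mathbf H$, so in this case $d$ depends on $\mathbf H$ only.

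**Lemma 1.**

(i) *The function $d$ is non-increasing. For $a\ge1$ we have $d(\lambda/a)\le a\,d(\lambda)$ and $\Gamma(\varepsilon/a)\le a\,\Gamma(\varepsilon)$. Moreover, $d(\varepsilon)\le\Gamma(\varepsilon)$.*

(ii) *Every covariance in (2) satisfies $\ln\det(\mathbf I+\mathbf C/\varepsilon)\le\Gamma(\varepsilon)$. In particular, $\ln(1+D^2/(4\varepsilon))\le\Gamma(\varepsilon)$.*

(iii) *We have $d(\lambda)\le D^2/\lambda$. If $K$ has dimension $r$, then $\Gamma(\varepsilon)\le r\ln(1+D^2/(r\varepsilon))$.*

(iv) *If $K$ is within distance $\rho$ of a subspace of dimension $k$, then $d(\lambda)\le k+\rho^2/\lambda$.*

*Proof.* An eigenvalue $t$ contributes $t/(t+\lambda)$ to the trace. This gives the monotonicity and scaling in (i), and integrating $d(\lambda)\ge d(\varepsilon)\varepsilon/\lambda$ gives the last claim. The integral of $t/(\lambda(t+\lambda))$ over $[\varepsilon,\infty)$ is $\ln(1+t/\varepsilon)$. This proves (ii), with the uniform distribution on two points at distance $D$ as the special case. Part (iii) follows from $\operatorname{tr}\mathbf C\le D^2$, which by concavity also gives $d(\lambda)\le rD^2/(D^2+r\lambda)$. For (iv), bound $\mathbf C(\mathbf C+\lambda\mathbf I)^{-1}$ by $\mathbf I$ when taking the trace over the subspace, and by $\mathbf C/\lambda$ over its complement. ∎

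As an example, let $x_i=\pm\phi(t_i)$, where $t_i\in[0,1]^q$ and $\phi$ is a fixed feature map which is Hölder smooth of order $\nu$. Taylor polynomials on $n^q$ subcubes give (iv) with $k=O(n^q)$ and $\rho=O(n^{-\nu})$. Optimizing $n$ yields

$$\Gamma(\varepsilon)=O\big(\varepsilon^{-q/(2\nu+q)}\big).$$

Merely truncating these expansions at $\rho^2=\varepsilon$ would leave a dimension of order $\varepsilon^{-q/(2\nu)}$. Thus for $2\nu=q$ both classical bounds are of order at least $1/\varepsilon$, whereas $\Gamma(\varepsilon)=O(1/\sqrt\varepsilon)$. For a Gaussian kernel of fixed width, cutting the power series at degree $n$ gives $k=O(n^q)$ and $\rho=O(2^{-n})$, so $\Gamma(\varepsilon)=O(\ln^{q+1}(1/\varepsilon))$.

## 3 Algorithms

### 3.1 Dual Task and Stopping Condition

We use the stopping condition of [5], namely $\operatorname{Gap}(\alpha)\le\varepsilon$, where

$$\operatorname{Gap}(\alpha)=\langle\alpha,\mathbf H\alpha+c\rangle-\min_i[\mathbf H\alpha+c]_i\ \ge\ Q(\alpha)-Q^*.$$

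Let $y=(w,\xi)$, with $w$ in the span of the $x_i$ and $\xi\in\mathbb R$. Define the dual objective and the slacks

$$f(y)=\tfrac12\|w\|^2-\xi,\qquad s_i(y)=\langle x_i,w\rangle+c_i-\xi .$$

Expanding the square shows that for every $\alpha\in\mathcal A$,

$$f(y)+Q(\alpha)=\tfrac12\|w-\mathbf X\alpha\|^2+\sum_i\alpha_is_i(y).\tag{3}$$

The point $y^*=(\mathbf X\alpha^*,\min_i[\mathbf H\alpha^*+c]_i)$ has non-negative slacks. Since $\operatorname{Gap}(\alpha^*)=0$, it satisfies $f(y^*)=-Q^*$.

### 3.2 Centre of a Working Set

Fix $\mu>0$ and a non-empty working set $S$ of indices. The *domain* of $S$ consists of all $y$ with $s_i(y)>0$ for $i\in S$. Let $\mathbf J$ be the projection $(w,\xi)\mapsto(w,0)$. On the domain put

$$a_i(y)=\frac{(\sqrt\mu\,x_i,\,-\mu)}{s_i(y)},\qquad\mathbf M_S(y)=\mathbf J+\sum_{i\in S}a_ia_i^\top,\qquad\sigma_i=\langle a_i,\mathbf M_S^{-1}a_i\rangle ,$$

$$V_S(y)=\tfrac12\ln\det\mathbf M_S(y),\qquad F_S(y)=\frac{f(y)}\mu+V_S(y),\qquad\Phi(S)=\min_yF_S(y).$$

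The matrix $\mathbf M_S$ is positive definite, and the *leverages* $\sigma_i$ lie in $(0,1]$.

Let $W=\sum_{i\in S}\mu^2/s_i^2$ and $p_i=\mu^2/(Ws_i^2)$. The last diagonal entry of $\mathbf M_S$ is $W$, and its Schur complement is $\mathbf I+(W/\mu)\mathbf C_p$. Therefore

$$V_S=\tfrac12\ln W+\tfrac12\ln\det\Big(\mathbf I+\frac W\mu\mathbf C_p\Big),\tag{4}$$

$$\sum_{i\in S}\sigma_i=\operatorname{tr}(\mathbf I-\mathbf M_S^{-1}\mathbf J)=1+\operatorname{tr}\mathbf C_p\Big(\mathbf C_p+\frac\mu W\mathbf I\Big)^{-1}\le1+d(\mu/W).\tag{5}$$

By the Cauchy–Binet formula, $\det\mathbf M_S$ is a polynomial in the $s_i^{-2}$ with non-negative coefficients. Hence $V_S$ is a convex non-increasing function of the numbers $\ln s_i$, with partial derivatives $-\sigma_i$. It follows that $F_S$ is convex and that

$$V_S(y')\ge V_S(y)-\sum_{i\in S}\sigma_i(y)\ln\frac{s_i(y')}{s_i(y)}.\tag{6}$$

Let $e_i$ be a vertex of $\mathcal A$ with $i\in S$. By (3), (4) and $W\ge\mu^2/s_i^2$,

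$$F_S(y)\ge\frac{\|w-x_i\|^2}{2\mu}+\frac{s_i}\mu-\ln\frac{s_i}\mu-\frac{Q(e_i)}\mu .\tag{7}$$

Thus $F_S$ has compact sublevel sets in the domain and attains its minimum. We call a minimizer $y=(w,\xi)$ the *centre* of $S$. Setting the gradient to zero gives

$$w=\mathbf X\hat\alpha,\quad\hat\alpha\in\mathcal A,\qquad\text{where }\hat\alpha_i=\mu\sigma_i/s_i\text{ for }i\in S\text{ and }\hat\alpha_i=0\text{ otherwise}.\tag{8}$$

We describe any other point $y'=(w',\xi')$ by its displacement from the centre,

$$h=\Big(\frac{w'-w}{\sqrt\mu},\frac{\xi'-\xi}\mu\Big),\qquad z_i=\langle a_i(y),h\rangle=\frac{s_i(y')}{s_i(y)}-1\quad(i\in S).$$

By (8),

$$\frac{f(y')-f(y)}\mu=\sum_{i\in S}\sigma_iz_i+\tfrac12\langle h,\mathbf Jh\rangle .\tag{9}$$

Put $\omega(z)=z-\ln(1+z)$. Adding (6) and (9), we obtain for $y'$ in the domain

$$F_S(y')\ge\Phi(S)+\tfrac12\langle h,\mathbf Jh\rangle+\sum_{i\in S}\sigma_i\,\omega(z_i).\tag{10}$$

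### 3.3 Removing and Adding an Index

In this section $a_i$ and $\sigma_i$ are evaluated at the centre of $S$, and $\eta=10^{-4}$. We first show that an index of small leverage is cheap to remove.

**Lemma 2.** *Let $j\in S$ have the smallest leverage $\sigma$, and let $\sigma\le1/100$. Then $S'=S\setminus\{j\}$ is non-empty and $\Phi(S')\ge\Phi(S)-0.55\,\sigma$.*

*Proof.* By (5) the leverages sum to at least one, so $S'\ne\emptyset$. Let $\mathbf M=\mathbf M_S$ and $\mathbf M'=\mathbf M-a_ja_j^\top$ at the centre of $S$. Put $g=\mathbf M'^{-1}a_j=\mathbf M^{-1}a_j/(1-\sigma)$ and $g_i=\langle a_i,g\rangle$. All sums below run over $S'$.

The rank-one update formulas give $\det\mathbf M'=(1-\sigma)\det\mathbf M$, and the leverages with respect to $\mathbf M'$ are $\sigma_i'=\sigma_i+(1-\sigma)g_i^2$. Evaluating $\langle g,\mathbf M'g\rangle$ and using the Cauchy–Schwarz inequality, we get

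$$\langle g,\mathbf Jg\rangle+\sum g_i^2=\frac\sigma{1-\sigma},\qquad(1-\sigma)|g_i|\le\sqrt{\sigma\sigma_i}.\tag{11}$$

Let $y'$ be in the domain of $S'$. Since $a_j=\mathbf M'g$, we have $z_j=\langle g,\mathbf Jh\rangle+\sum g_iz_i$. Substitute this into (9) and add (6) for the set $S'$. The result is

$$F_{S'}(y')-\Phi(S)\ge\tfrac12\ln(1-\sigma)+\Big[\sigma\langle g,\mathbf Jh\rangle+\tfrac12\langle h,\mathbf Jh\rangle\Big]+\sum\sigma_i'\Big[(1+\delta_i)z_i-\ln(1+z_i)\Big],$$

where $\sigma_i'\delta_i=g_i(\sigma-(1-\sigma)g_i)$.

From (11) and $\sigma\le\sigma_i\le\sigma_i'$ we get $\sigma_i'|\delta_i|\le2|g_i|\sqrt{\sigma\sigma_i}$. Consequently $|\delta_i|\le2\sigma/(1-\sigma)<1/2$ and $\sigma_i'\delta_i^2\le4\sigma g_i^2$. The first bracket is at least $-\frac12\sigma^2\langle g,\mathbf Jg\rangle$. The minimum of the second bracket over $z_i>-1$ is $-\omega(\delta_i)\ge-\delta_i^2$. By (11), the right-hand side is therefore at least

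$$\tfrac12\ln(1-\sigma)-\frac{4\sigma^2}{1-\sigma}\ge-\frac{0.54\,\sigma}{0.99}\ge-0.55\,\sigma .\qquad∎$$

When no leverage is small, adding a violated index gains more than such a removal loses.

**Lemma 3.** *Let $\sigma_i\ge\eta$ for all $i\in S$. Let $F_S(\tilde y)\le\Phi(S)+\eta$ and $s_u(\tilde y)\le0$. Then $\Phi(S\cup\{u\})\ge\Phi(S)+\eta$.*

*Proof.* Note that $u\notin S$. Take $y'$ in the domain of $S\cup\{u\}$ and write $a'=a_u(y')$, $\mathbf M'=\mathbf M_S(y')$. Then

$$F_{S\cup\{u\}}(y')=F_S(y')+\tfrac12\ln\big(1+\langle a',\mathbf M'^{-1}a'\rangle\big).$$

We may assume $F_S(y')\le\Phi(S)+\eta$. By (10), $\langle h,\mathbf Jh\rangle\le2\eta$ and $\sum_{i\in S}\omega(z_i)\le1$. The inequality $\omega(z)\le1$ implies $e^{-2}\le1+z\le4$, and in this range $\omega(z)\ge z^2/8$. Hence $\sum z_i^2\le8$. The same bounds hold for the displacement $\tilde h,\tilde z$ of $\tilde y$. For $b=h-\tilde h$ we obtain

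$$\langle b,\mathbf M'b\rangle=\langle b,\mathbf Jb\rangle+\sum_{i\in S}\frac{(z_i-\tilde z_i)^2}{(1+z_i)^2}\le8\eta+32e^4<1750 .$$

On the other hand, $\langle a',b\rangle=1-s_u(\tilde y)/s_u(y')\ge1$. The Cauchy–Schwarz inequality gives $\langle a',\mathbf M'^{-1}a'\rangle\ge1/1750$, and $\frac12\ln(1+1/1750)>\eta$. ∎

The same condition on the leverages bounds the size of $S$. Here the effective dimension takes the place of the dimension of the space, because the weights in (8) sum to one.

**Lemma 4.** *If $\sigma_i\ge\eta$ for all $i\in S$, then $k=|S|$ satisfies $k\le C_0(1+d(\mu k))$ with $C_0=4/\eta^3$.*

*Proof.* The set $S'=\{i\in S:\hat\alpha_i\le2/k\}$ has at least $k/2$ elements. By (8),

$$W'=\sum_{i\in S'}\frac{\mu^2}{s_i^2}=\sum_{i\in S'}\frac{\hat\alpha_i^2}{\sigma_i^2}\le\frac2{\eta^2k}.$$

We have $\mathbf M_{S'}\preceq\mathbf M_S$. Applying (5) to $S'$ at the centre of $S$, and then Lemma 1(i), gives

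$$\frac{\eta k}2\le\sum_{i\in S'}\langle a_i,\mathbf M_{S'}^{-1}a_i\rangle\le1+d(\eta^2\mu k/2)\le1+\frac2{\eta^2}\,d(\mu k).\qquad∎$$

### 3.4 Algorithm for Generalized Minimal Norm Problem

The centre need not be computed exactly. Consider the convex auxiliary task

$$\min_{\alpha,\xi}F_S(\mathbf X\alpha,\xi)\quad\text{subject to}\quad\alpha\in\mathcal A,\quad\operatorname{supp}\alpha\subseteq S,\quad\langle\alpha,\mathbf H\alpha+c\rangle-\xi\le2\mu|S|.\tag{12}$$

By (4), it involves only the entries of $\mathbf H$ and $c$ indexed by $S$. The centre is feasible, because $\sum_i\hat\alpha_is_i=\mu\sum_i\sigma_i\le\mu|S|$. So the minimum of (12) is $\Phi(S)$. An *approximate centre* is a feasible pair whose value, denoted by $\tilde\Phi(S)$, is at most $\Phi(S)+\eta/10$.

**Algorithm 1: Algorithm for generalized MNP**

1. Initialization. Scan at $0$ to get $i_0$, scan at $x_{i_0}$ to get $i_1$, and scan at $x_{i_1}$ to compute $\mu=\operatorname{Gap}(e_{i_1})$. If $\mu\le\varepsilon$, return $e_{i_1}$. Otherwise set $S=\{i_1\}$.
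2. Repeat:

   (a) While $|S|>1$ and some $j\in S$ has $\tilde\Phi(S\setminus\{j\})\ge\tilde\Phi(S)-0.7\eta$, remove $j$ from $S$.

   (b) Let $(\alpha,\xi)$ be the approximate centre of $S$. Scan to get $u\in\operatorname{argmin}_i[\mathbf H\alpha+c]_i$.

   (c) If $\operatorname{Gap}(\alpha)\le\varepsilon$, return $\alpha$.

   (d) If $[\mathbf H\alpha+c]_u\le\xi$, add $u$ to $S$. Otherwise halve $\mu$.

**Theorem 1.** *Let the task lie in $K$ and let $\varepsilon>0$. Algorithm 1 returns $\alpha\in\mathcal A$ with $\operatorname{Gap}(\alpha)\le\varepsilon$ after $O(1+\Gamma(\varepsilon))$ scans. Throughout the run, $|S|=O(1+d(\varepsilon))$. The constants are absolute.*

*Proof.* By the choice of $i_1$,

$$\operatorname{Gap}(e_{i_1})\le\max_j\langle x_{i_1}-x_j,\,x_{i_1}-x_{i_0}\rangle\le D^2.$$

We may thus assume that the initial value $\mu_0$ satisfies $\varepsilon<\mu_0\le D^2$.

*Size of the working set.* If the smallest leverage at the centre is below $\eta$, Lemma 2 gives an index $j$ with $\tilde\Phi(S\setminus\{j\})\ge\tilde\Phi(S)-0.65\eta$. Hence all leverages are at least $\eta$ after step (a), and Lemmas 3 and 4 apply.

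Let $\mu_t=2^{-t}\mu_0$, and let $k_t$ be the size of $S$ when $\mu_t$ is halved. At that moment $\min_i[\mathbf H\alpha+c]_i>\xi$. By step (c) and the last constraint in (12),

$$\varepsilon<\operatorname{Gap}(\alpha)\le2\mu_tk_t.\tag{13}$$

Lemma 4 now gives $k_t\le\bar k:=C_0(1+d(\varepsilon/2))$, and (13) gives $\varepsilon/\mu_{t+1}\le4\bar k$. Thus $\varepsilon/\mu\le4\bar k$ at all times. After step (a), either $|S|<\varepsilon/\mu$, or $\mu|S|\ge\varepsilon$ and then $|S|\le\bar k$ by Lemma 4. With $B=4\bar k+1=O(1+d(\varepsilon))$, we conclude that always

$$|S|\le B,\qquad B\mu\ge\varepsilon.\tag{14}$$

In particular, $\mu$ is halved only finitely often.

*Sum of the sizes $k_t$.* Put $\lambda_t=\mu_tk_t>\varepsilon/2$. Lemmas 4 and 1(iii) give $\lambda_t\le C_0D^2(1+D^2/\lambda_t)$, so $\lambda_t\le2C_0D^2$.

Group the indices $t$ by the interval $[\lambda,2\lambda)$, $\lambda=2^{j-1}\varepsilon$, $j\ge0$, which contains $\lambda_t$. Let $t'$ be the last index of a group. Since $k_t<2\lambda/\mu_t$, the sum of $k_t$ over the group is at most

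$$4\lambda/\mu_{t'}\le4k_{t'}\le4C_0(1+d(\lambda)).$$

There are $O(1+\ln(D^2/\varepsilon))$ groups, and $\sum_{j\ge0}d(2^{j-1}\varepsilon)\le\Gamma(\varepsilon/4)/\ln2$ by monotonicity. Lemma 1(i) and (ii) yield

$$\sum_tk_t=O(1+\Gamma(\varepsilon)).\tag{15}$$

*Range of the potential.* Let $\Psi=\Phi(S)+Q^*/\mu$. Initially $\Psi\ge0$, by (7) and $Q(e_{i_1})-Q^*\le\mu_0$.

For an upper bound take $y=y^*-(0,B\mu)$. Then $f(y)+Q^*=B\mu$, and all slacks are at least $B\mu$. Replacing them by $B\mu$ can only increase $V_S$. It makes $W=|S|/B^2\le1$ and $W/\mu\le1/\varepsilon$, by (14). So (4) and Lemma 1(ii) show that always

$$\Psi\le B+\tfrac12\Gamma(\varepsilon).\tag{16}$$

*Changes of the potential.* An addition raises $\Psi$ by at least $\eta$, by Lemma 3. A removal lowers it by at most $0.8\eta$.

Consider the halving of $\mu_t$. By (3) and (13), every $y$ in the domain of $S$ satisfies

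$$f(y)+Q^*\ge Q^*-Q(\alpha)\ge-2\mu_tk_t.$$

The term $(f(y)+Q^*)/\mu$ is doubled, so it falls by at most $2k_t$. In (4), $W$ is divided by four and $W/\mu$ by two, while $\mathbf C_p$ is unchanged and has rank at most $k_t-1$. So $V_S(y)$ falls by at most $k_t$. Altogether $\Psi$ falls by at most $3k_t$.

There are never more removals than additions. After $A$ additions we therefore have $\Psi\ge0.2\eta A-3\sum_tk_t$. Together with (15), (16) and $d(\varepsilon)\le\Gamma(\varepsilon)$, this gives $A=O(1+\Gamma(\varepsilon))$. The number of halvings is at most $\sum_tk_t$. Every scan in the loop is followed by an addition, a halving or termination, which completes the proof. ∎

### 3.5 Algorithm for Generalized Nearest Point Problem

In the generalized NPP, the indices are split into classes $\mathcal I_1$ and $\mathcal I_2$, and $\alpha\ge0$ must sum to one on each class. Consider the MNP indexed by pairs $(i,j)\in\mathcal I_1\times\mathcal I_2$, with vectors $x_i+x_j$ and linear term $c_i+c_j$. Taking marginals maps its feasible set onto that of the NPP and preserves the objective. A scan over pairs splits into one scan of each class, so the pairs are never listed.

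If the classes lie in $K_1$ and $K_2$, Theorem 1 therefore applies with $K=K_1+K_2$. Its effective dimension is at most twice the sum of those of $K_1$ and $K_2$. Indeed, the covariance of a sum is dominated by twice the sum of the covariances, and the trace in (2) is monotone and subadditive.

### 3.6 Efficient Implementation

Let the columns of $\mathbf H$ indexed by $S$ be cached. A new column is then needed only when an index is added. Thus the algorithm computes $O(1+\Gamma(\varepsilon))$ columns with a cache of $O(1+d(\varepsilon))$ columns, and a scan takes $O(m|S|)$ operations.

The cost of (12) does not depend on $m$. Let $k=|S|$. Every index in $S$ was returned by a scan at a point of $K$. Hence the slacks $s_i(\mathbf X\alpha,\xi)$, $i\in S$, differ by at most $D^2$ for every $\alpha\in\mathcal A$. Fix $j\in S$ and replace the variable $\xi$ by $\zeta=s_j/D^2$. Feasible pairs have $0<\zeta\le1+2k$. The slacks, the constraint function $\sum_i\alpha_is_i$ and

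$$f=\tfrac12\|\mathbf X\alpha-x_j\|^2+D^2\zeta-Q(e_j)$$

are all $O(D^2)$-Lipschitz in $(\alpha,\zeta)$ for the $\ell_1$ norm.

Start at the centre and raise $\zeta$ by $\eta\mu/(20D^2)$. Every pair within a small constant times $\mu/D^2$ of this point, with $\alpha$ in the simplex on $S$, is an approximate centre: its slacks are no smaller than those of the centre, and both $f$ and the constraint function have grown by at most $\eta\mu/10$. These pairs contain a ball of radius $\Omega(\mu/(kD^2))$ in the affine hull of the feasible set.

The ellipsoid method [12] therefore finds an approximate centre in $O(k^2\ln(2kD^2/\mu))$ steps of cost $O(k^3)$. Each test in step (a) needs at most $k+1$ such tasks. Writing $\bar d=1+d(\varepsilon)$ and using (14), the whole run takes

$$O\Big((1+\Gamma(\varepsilon))\big(m\bar d+\bar d^{\,6}\ln(2+D^2/\varepsilon)\big)\Big)$$

operations on real numbers, counting a logarithm or a square root as one operation.

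## 4 Lower Bounds

### 4.1 Well-Separated Points

We use the restricted invertibility theorem of Spielman and Srivastava [16] in the following form. *A non-zero matrix $\mathbf Y$ with $R$ columns has at least $\lfloor\|\mathbf Y\|_F^2/(4\|\mathbf Y\|^2)\rfloor$ columns whose Gram matrix has smallest eigenvalue at least $\|\mathbf Y\|_F^2/(4R)$.*

**Lemma 5.** *Let $n=\lfloor d(\lambda)/9\rfloor\ge1$. There are points $v_1,\dots,v_{2n}\in K$ such that*

$$\Big\|\sum_jz_jv_j\Big\|^2\ge2\lambda n\sum_jz_j^2\qquad\text{whenever }\sum_jz_j=0.\tag{17}$$

*If $K$ is the convex hull of $x_1,\dots,x_m$, they can be chosen among the $x_i$.*

*Proof.* Approximating probabilities by rational numbers, we find a list of $R$ points, with repetitions, whose mean $\bar x$ and covariance $\mathbf C$ satisfy $\operatorname{tr}\mathbf C(\mathbf C+\lambda\mathbf I)^{-1}\ge8n$. Let $\mathbf Y$ have the columns $(\mathbf C+\lambda\mathbf I)^{-1/2}(x-\bar x)$ for $x$ in the list. Then $\|\mathbf Y\|_F^2\ge8nR$ and $\|\mathbf Y\|^2\le R$. Hence some $2n$ columns have a Gram matrix with smallest eigenvalue at least $2n$. The mean cancels when $\sum_jz_j=0$, and $\mathbf C+\lambda\mathbf I\succeq\lambda\mathbf I$. This gives (17). ∎

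### 4.2 Number of Scans

We pair the points of (17) and hide a string of random signs on the segment between each pair.

**Lemma 6.** *If $K$ contains $2n$ points satisfying (17), then $N_K(\varepsilon)\ge nL/8$, where $L=\lfloor\log_{256}(\lambda/(2\varepsilon))\rfloor$.*

*Proof.* Assume $L\ge1$. Put

$$o_i=\frac{v_{2i-1}+v_{2i}}2,\qquad b_i=\frac{v_{2i-1}-v_{2i}}2,\qquad w_0=\frac1n\sum_{i=1}^no_i,$$

$$\tau_l=4^{-l},\qquad\rho=\lambda\tau_L^2,\qquad\Delta=\rho\tau_L^2=\rho^2/\lambda\ge2\varepsilon .$$

Draw independent uniform signs $\beta_{il}$ for *rows* $i\le n$ and *levels* $l\le L$. Let $\theta_i^l=\rho\sum_{j\le l}\beta_{ij}\tau_j$ and $\theta_i^0=0$. The task has the indices $(i,l,s)$, $s=\pm1$, in lexicographic order, and

$$x_{ils}=o_i-s\tau_lb_i\in K,\qquad c_{ils}=-\langle x_{ils},w_0\rangle+\tau_l\big(s\theta_i^l+\rho\tau_l/2\big).$$

*An $\varepsilon$-optimal solution uses level $L$ in more than half of the rows.* We have

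$$Q(\alpha)+\tfrac12\|w_0\|^2=\tfrac12\|\mathbf X\alpha-w_0\|^2+\sum_{i,l,s}\alpha_{ils}\,\tau_l\big(s\theta_i^l+\rho\tau_l/2\big).$$

Uniform weights on level $L$ give the value $\Delta/2$. For a general $\alpha$, let $\pi_i=\sum_{l,s}\alpha_{ils}$ and $t_i=\sum_{l,s}s\tau_l\alpha_{ils}$. Then $\mathbf X\alpha-w_0=\sum_i((\pi_i-1/n)o_i-t_ib_i)$, so (17) gives

$$\|\mathbf X\alpha-w_0\|^2\ge\lambda n\sum_i\big((\pi_i-1/n)^2+t_i^2\big).$$

For $l<L$ we have $|\theta_i^l-\theta_i^L|\le\rho\tau_l/3$, and therefore

$$\tau_l\big(s\theta_i^l+\rho\tau_l/2\big)\ge s\tau_l\theta_i^L+\rho\tau_l^2/6\ge s\tau_l\theta_i^L+\Delta/2+2\Delta .$$

Let $U$ be the set of rows in which $\alpha$ has no weight on level $L$. It follows that

$$Q(\alpha)-Q^*\ge\sum_{i=1}^n\Big(\frac{\lambda n}2t_i^2+t_i\theta_i^L\Big)+\sum_{i\in U}\Big(\frac{\lambda n}2(\pi_i-1/n)^2+2\Delta\pi_i\Big).$$

Minimize each term and use $|\theta_i^L|\le\rho/3$. This yields

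$$Q(\alpha)-Q^*\ge-\frac\Delta{18}+\frac{2\Delta|U|}n\Big(1-\frac\Delta\lambda\Big).$$

As $\Delta/\lambda\le1/256$, the right-hand side exceeds $\Delta/2\ge\varepsilon$ whenever $|U|\ge n/2$.

*A scan uncovers at most two signs on average.* We answer the scans by uncovering signs only when they are needed, in each row in the order of levels. For a scan at $w$, put $\gamma_i=-\langle o_i,w-w_0\rangle$ and $\theta_i=\langle b_i,w-w_0\rangle$. The scan returns the first index maximizing the score

$$-\langle x_{ils},w\rangle-c_{ils}=\gamma_i+\tau_l\big(s(\theta_i-\theta_i^l)-\rho\tau_l/2\big).$$

Suppose that $l<L$ signs of row $i$ are uncovered. The scores of its levels up to $l$ are then known. All its other scores are at most

$$E_i=\gamma_i+\tau_{l+1}\big(|\theta_i-\theta_i^l|+\rho\tau_{l+1}/2\big).$$

On level $l+1$ this is the triangle inequality, and the bound is attained for at least one value of $\beta_{i,l+1}$. On deeper levels the scores are at most

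$$\gamma_i+\tfrac14\tau_{l+1}\big(|\theta_i-\theta_i^l|+\tfrac43\rho\tau_{l+1}\big)<E_i.$$

List the known scores in lexicographic order, with $E_i$ standing for the unknown part of row $i$. Take the first maximal entry. If it is a known score, its index is the correct answer. If it is $E_i$, uncover the next sign of row $i$ and repeat. With conditional probability at least $1/2$, a known score of the same value then replaces $E_i$ as the first maximal entry, and the scan ends.

Every answer, including $c_{ils}$, depends only on uncovered signs. The covered signs thus remain independent and uniform, and $N$ scans uncover at most $2N$ signs in expectation.

A successful solver has received an index of level $L$ in more than $n/2$ rows, so more than $nL/2$ signs have been uncovered. Markov's inequality gives $1/2\le4N/(nL)$. ∎

**Theorem 2.** *There are absolute constants $c_1,c_2>0$ such that for every compact convex set $K$ of diameter $D$ and every $0<\varepsilon\le D^2$,*

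$$\frac{c_1\,\Gamma(\varepsilon)}{\ln\big(2+\ln(D^2/\varepsilon)\big)}\ \le\ N_K(\varepsilon)\ \le\ c_2\,\Gamma(\varepsilon).$$

*Proof.* Algorithm 1 is a scan solver and $\Gamma(\varepsilon)\ge\ln(5/4)$, so the upper bound follows from Theorem 1.

Write $N=N_K(\varepsilon)$ and $T=\ln(D^2/\varepsilon)$. Two points at distance $D$ satisfy (17) with $n=1$ and $\lambda=D^2/4$. Lemma 6 and $N\ge1$ give $T=O(N)$.

For $t\ge\ln512$ we have $\lfloor\log_{256}(e^t/2)\rfloor\ge t/12$. Lemmas 5 and 6 with $\lambda=\varepsilon e^t$ then give

$$d(\varepsilon e^t)\le9+864\,N/t.\tag{18}$$

For $0\le t\le\ln512$, Lemma 1(i) gives $d(\varepsilon e^t)\le512\,d(512\varepsilon)=O(N)$. The range $\lambda\ge D^2$ contributes at most one to $\Gamma(\varepsilon)$. Hence

$$\Gamma(\varepsilon)\le1+\int_0^Td(\varepsilon e^t)\,\mathrm dt=O\big(1+T+N\ln(2+T)\big)=O\big(N\ln(2+T)\big).\qquad∎$$

The doubly logarithmic factor disappears when $d$ grows regularly. Suppose that, as $\lambda\to0$, $d(\lambda)$ is of exact order $\lambda^{-a}$ with $a>0$, or $\ln^a(1/\lambda)$ with $a\ge0$. Use (18) at $\lambda=512\varepsilon$ in the first case. In the second, use it at $\lambda=\sqrt\varepsilon$ together with $T=O(N)$. In both cases $N_K(\varepsilon)=\Theta(\Gamma(\varepsilon))$ as $\varepsilon\to0$, with constants depending on $K$.

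### 4.3 Number of Non-zero Variables

The last bound keeps the Hessian fixed and does not restrict the solver.

**Theorem 3.** *Let $\mathbf H$ be positive semidefinite, let $K$ be the convex hull of its vectors $x_i$, and let $\varepsilon>0$. There is a linear term $c$ for which every $\varepsilon$-optimal solution of (1) has more than $d(\varepsilon)/72$ non-zero entries.*

*Proof.* Let $\lambda=8\varepsilon$ and $n=\lfloor d(\lambda)/9\rfloor$. Since $n+1>d(\varepsilon)/72$, it suffices to exclude solutions with at most $n$ non-zero entries, and we may assume $n\ge1$.

Let $P$ be the set of $2n$ indices given by Lemma 5, and let $p$ be the uniform distribution on $P$. Put $c_i=-[\mathbf Hp]_i$ for $i\in P$ and $c_i=-[\mathbf Hp]_i+Z$ otherwise, where $Z>0$. Then

$$Q(\alpha)-Q^*=\tfrac12\|\mathbf X(\alpha-p)\|^2+Z\sum_{i\notin P}\alpha_i .$$

If $\alpha$ has at most $n$ non-zero entries, all in $P$, then $\|\alpha-p\|^2\ge1/(4n)$. By (17), the first term is then at least $2\varepsilon$.

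The vectors of $\mathcal A$ with at most $n$ non-zero entries and first term at most $\varepsilon$ form a compact set. On this set $\sum_{i\notin P}\alpha_i$ is positive, and so it is bounded away from zero. For large $Z$, none of these vectors is $\varepsilon$-optimal. ∎

## 5 Conclusions

For every compact convex set containing the data, we determined the worst-case number of scans for the generalized MNP up to a doubly logarithmic factor. One solver attains the upper bound for all such sets, and it extends to the generalized NPP. For every Hessian, its working set is within a constant factor of the sparsest $\varepsilon$-optimal solution for the worst linear term.

The results concern complexity rather than practical speed. Our constants are very large, an iteration costs more than a two-variable step, and we report no experiments. The lower bound on scans does not cover methods which inspect the whole task in other ways, such as factorization of the Hessian. Whether the doubly logarithmic factor in Theorem 2 can be removed remains open.
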